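# On the Price of Linearity in Synthetic Control Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic control (SC) methods estimate a treated group's counterfactual by a weighted sum of untreated groups. Shi, Sridhar, Misra and Blei traced this linearity to aggregation: group outcomes average one individual-level mechanism over different populations. Their identification result needs at least as many donors as there are types of individuals. We ask how much a weighted sum can lose when the populations are arbitrary. Suppose that the mechanism is bounded, that the $J$ group averages are observed with independent Gaussian noise of variance $\sigma^2$, and that the target is drawn uniformly at random. We prove that the best signed weights have worst-case mean squared error within a factor $O(\log(2+\min\{J,\sigma^{-2}\}))$ of every estimator, including nonlinear estimators that know the populations. The bound holds for each collection of populations and does not depend on the number of types. At a fixed noise level it is a constant. We show that the order of the factor is sharp, and that no such bound holds for medians. With stable populations, $\sigma\le1$ and a uniformly random treatment date, a ridge-type SC estimator attains the guarantee in long panels without knowing the populations.

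## 1 Introduction

Synthetic control (SC) methods [AG03, ADH10] are a standard tool for evaluating a policy that affects one large unit. In the best-known application, the *target* is California, the policy is a tobacco tax, and the *donors* are other states. The analyst estimates California's untreated smoking rate by a weighted sum of the donors' rates.

Why should the estimate be a weighted sum? Shi et al. [SSMB22] proposed an answer. A state is a population of individuals, and its outcome is an average over them. If individuals of the same type behave alike in every state, then each state's outcome is linear in its distribution of types, however nonlinear individual behavior may be. When the donors' distributions span the target's, a weighted sum recovers the counterfactual exactly.

The spanning condition is severe. Twenty binary traits define about a million types, and there are only fifty states. Once the condition fails, linearity in the population says nothing obvious about linearity in the donors' outcomes. A nonlinear estimator might do far better than any weighted sum.

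This paper determines how much better. We keep the invariance assumptions of [SSMB22] and drop every condition on the populations. We assume a bounded mechanism, independent Gaussian noise and a randomly drawn target, and we allow weights of either sign. The *price of linearity* is the worst-case risk of the best weights divided by the worst-case risk of the best estimator of any kind. For $J$ equally likely targets with noise variance $\sigma^2$, we prove that

$$
\sup_{\text{populations}}\ \text{price of linearity}\ \asymp\ \log\big(2+\min\{J,\sigma^{-2}\}\big).
$$

The result has three implications.

First, within this model, aggregation justifies SC without a low-rank or spanning condition. At a fixed positive noise level, signed weights are optimal up to a constant, whatever the numbers of donors and types. If any estimator is consistent, so is SC with the best weights.

Second, the justification has a limit. Without noise, there are populations on which every set of weights has risk at least $1/19$, while a nonlinear estimator has risk $O(1/\log J)$.

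Finally, the result depends on averaging. If groups report medians, the price can be infinite. This is a minimax counterpart of the contrast between means and medians in the simulations of [SSMB22].

**Organization.** Section 2 sets up the model and the two risks. Section 3 states the upper and lower bounds and their implications. Section 4 shows how to learn the weights from a panel. Section 5 works through two examples, and Section 6 discusses limitations. The proofs are in the appendices.

### 1.1 Related Work

This paper builds on the fine-grained model of [SSMB22]. Nazaret, Shi and Blei [NSB23] bound the error of given weights when the target is outside the donors' convex hull. Athey and Imbens [AI25] prove identification in smooth nonparametric panel models. Neither paper compares SC with the best possible estimator.

Our criterion comes from the design-based analysis of SC. Bottmer et al. [BISW24] study linear estimators under a random target. Chen [Che23] shows that, under a random date, SC competes with the best fixed convex weights. We compare with all estimators.

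This paper also contributes to the theory of linear minimax estimation. For one fixed linear functional on a convex set, affine estimators are within a factor $1.25$ of minimax [Don94]. The closest result for many functionals is due to Juditsky and Nemirovski [JN18]. On a linear image of a $K$-dimensional cube, their near-optimality factor is logarithmic in $K$, which here is the number of types. Neykov [Ney25] obtains polylogarithmic factors for Gaussian mean estimation on certain bodies of type 2.

Our $\log J$ bound combines the Gaussian-prior argument of [JN18] with classical facts about subspaces of $L_1$ [Lew78, Pis80]. The main new results are the bound that is free of both $J$ and $K$, and the matching construction. The former uses a determinant inequality from the work of Ball and Barthe [Bal89, Bar98] and a conditioning device from Rioul's proof of the entropy power inequality [Rio17].

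## 2 Data and Problem Formulation

### 2.1 Fine-Grained Potential Outcomes

There are $J\ge2$ groups and $T$ periods. Each individual has a type $s$ in an arbitrary measurable space. We use the following form of the two invariance assumptions of [SSMB22].

**A1. (Common Mechanism)** At time $t$, the mean untreated outcome of an individual of type $s$ is $\lambda_t(s)$ in every group.

**A2. (Stable Populations)** The distribution $P_j$ of types in group $j$ does not change over time.

The mean untreated outcome of group $j$ is therefore

$$
\mu_{jt}=\int\lambda_t\,dP_j .
$$

We assume a known range for the mechanism and rescale it to $[-1,1]$.

**A3. (Bounded Mechanism)** Each $\lambda_t$ is an arbitrary measurable function with $|\lambda_t|\le1$.

### 2.2 The Observed Data

**A4. (Gaussian Noise)** In an untreated cell we observe $y_{jt}=\mu_{jt}+\epsilon_{jt}$, where the $\epsilon_{jt}\sim N(0,\sigma_j^2)$ are independent and $\sigma_j\ge0$.

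For example, let $P_j$ be the composition of a group of $N_j$ people whose outcomes have independent standard normal errors. Then $\sigma_j^2=1/N_j$.

**A5. (Random Target)** Group $j$ is the target with probability $a_j>0$, independently of the untreated outcomes. The other groups are its donors.

We call the design *balanced* if $a_j=1/J$ and $\sigma_j=\sigma$ for all $j$.

### 2.3 Estimand and Risk

The unobserved part of the treatment effect is the target's counterfactual mean. Fix the treatment period and drop the index $t$. An estimator is a family of measurable functions $f_j$ of the donors' outcomes $y_{-j}$. Its worst-case risk is

$$
R(f)=\sup_{|\lambda|\le1}\ \sum_j a_j\,\mathbb E\big(f_j(y_{-j})-\mu_j\big)^2 .
$$

The minimax risk is $R^*=\inf_fR(f)$. The populations are held fixed, so $f$ may depend on them.

**Remark 1.** Earlier periods cannot lower this benchmark. Given the earlier mechanisms, the history is independent of the current data. Averaging over it gives a one-period estimator whose risk is no larger. Choosing $\lambda_1,\lambda_2,\dots$ in turn shows that every method has worst-case risk at least $R^*$, also on average over treatment dates.

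**Remark 2.** The sum in $R(f)$ is the error in a placebo study, where each group serves in turn as the target of the same mechanism. With a fixed target, the worst mechanism can be tailored to that target, and often nothing can be learned. Section 5 gives an example.

## 3 The Price of Linearity

### 3.1 Synthetic Controls

An SC estimator has the form $f_j(y_{-j})=\sum_{k\ne j}\beta_{jk}y_k$ with real weights. Let $R_{\rm lin}$ be the infimum of $R(f)$ over these estimators. Without noise, $R_{\rm lin}=0$ exactly when each population lies in the span of the others. This is the spanning condition on which the proof in [SSMB22] relies.

Our bound involves two parameters. Let

$$
b_j=\inf_\beta\Big\{\big\|P_j-\textstyle\sum_{k\ne j}\beta_kP_k\big\|_1^2+\sum_{k\ne j}\beta_k^2\sigma_k^2\Big\}
$$

be the best worst-case linear error for the fixed target $j$, where $\|\cdot\|_1$ is the total variation norm. Taking $\beta=0$ gives $b_j\le1$. Define

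$$
B=\max_j\frac{b_j}{\sigma_j^2},\qquad \kappa=\frac{\max_ja_j\sigma_j^2}{\min_ja_j\sigma_j^2},
$$

and set both to $\infty$ if some $\sigma_j=0$. In a balanced design, $\kappa=1$ and $B\le\sigma^{-2}$.

### 3.2 Near-Optimality for All Populations

**Theorem 1.** *Assume A1–A5. For every type space and all populations $P_1,\dots,P_J$,*

$$
R^*\ \le\ R_{\rm lin}\ \le\ 72\,\log\Big(\min\big\{10J,\ 64\kappa(1+B)^2\big\}\Big)\,R^* .
$$

The proof is in Appendix A.

Here is the idea. By duality, $R_{\rm lin}$ is at most the Bayes risk of a Gaussian prior on mechanisms. That prior violates A3, so we clip it at a level $L$ and rescale, which costs a factor of order $L^2$. The danger is that a nonlinear estimator can detect and exploit the clipping. Making the clipping unlikely at every type would require $L^2$ to grow with the number of types.

We let the clipping occur and mask it with a second random mechanism, chosen to maximize a determinant. The data are then close to Gaussian in relative entropy. The discrepancy is of order $e^{-L^2/2}$ times an effective dimension, and that dimension is controlled by $R_{\rm lin}$ itself.

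### 3.3 The Factor Is Sharp

**Theorem 2.** *Assume A1–A5 with a balanced design, and let $n=\min\{J,\sigma^{-2}\}$. If $d=\lfloor(\log n)/8\rfloor\ge1$, there are $J$ populations on a finite type space with*

$$
R_{\rm lin}\ge\frac1{19},\qquad R^*\le\frac{145}{d}.
$$

*Consequently, for all $J\ge2$ and $\sigma\ge0$, the supremum of $R_{\rm lin}/R^*$ over populations with $R^*>0$ is within universal constant factors of $\log(2+n)$.*

The proof is in Appendix B.

### 3.4 Implications

**When SC is consistent.** Consider a sequence of balanced designs with a fixed $\sigma>0$, in which the type spaces and populations change arbitrarily as $J$ grows. By Theorem 1, $R_{\rm lin}\to0$ if and only if $R^*\to0$. No spanning, rank or smoothness condition is involved. By Theorem 2, the equivalence fails at $\sigma=0$.

**Approximate fit.** In a balanced design, suppose each population is within distance $\sigma$, in the norm $\|\cdot\|_1$, of a combination of the others with $\sum_k\beta_k^2\le1$. Then $B\le2$, and the price is a universal constant however small the noise is.

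**Groups of different sizes.** Cities and states can be mixed. With $a_j=1/J$ and $\sigma_j^2=1/N_j$, both $\kappa$ and $B$ are at most $\max_jN_j$. The price is then $O(\log(2+\min\{J,\max_jN_j\}))$.

**Assessing a donor pool.** For finitely many types, Appendix A defines a concave maximization over positive semidefinite matrices whose value $V$ depends only on the populations and the design. It shows that $R^*\le V$, and that $V/R^*$ is at most the factor in Theorem 1. Thus the population tables determine, up to that factor, how well any method can do.

## 4 Learning the Weights

The optimal weights depend on the populations, which are rarely known. Theorem 1 concerns a single period and does not need stability over time. The role of A2 is to make the weights learnable.

For target $j$ and treatment date $t$, set $\hat\mu_{jt}=\hat\beta^\top y_{-j,t}$, where

$$
\hat\beta=\arg\min_\beta\ \sum_{r<t}\big(y_{jr}-\beta^\top y_{-j,r}\big)^2+|\beta|^2+\big(\beta^\top y_{-j,t}\big)^2. \tag{1}
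$$

This is least-squares SC with the regularizer of Vovk [Vov01] and Azoury and Warmuth [AW01]. Following [Che23], we average over the treatment date. Let $R_{\rm lin}^{(T)}$ denote $R_{\rm lin}$ with each $\sigma_j^2$ replaced by $\sigma_j^2+1/T$.

**Theorem 3.** *Assume A1–A5 and $\sigma_j\le1$ for all $j$. For every sequence of mechanisms,*

$$
\frac1T\sum_{t=1}^T\sum_ja_j\,\mathbb E(\hat\mu_{jt}-\mu_{jt})^2\ \le\ R_{\rm lin}^{(T)}+\frac{2J\log(1+2T)}{T}.
$$

*Moreover, $R_{\rm lin}^{(T)}\to R_{\rm lin}$ as $T\to\infty$, and $R_{\rm lin}^{(T)}\le2R_{\rm lin}$ if $T\ge\max_j\sigma_j^{-2}$.*

The proof, a standard regret calculation, is in Appendix C.

The estimator (1) uses no information about types. By Theorem 1 and Remark 1, in long panels it comes within the factor of Theorem 1 of every method that knows the populations.

## 5 Examples

Both examples use a balanced design. The proofs are in Appendix D.

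**(1) The risk can be small when no exact synthetic control exists.**

**Proposition 4.** *Assume A1–A5. If some probability distribution $Q$ satisfies $P_j\ll Q$ and $\int(dP_j/dQ)^2\,dQ\le K$ for all $j$, then $R_{\rm lin}\le K/J+4\sigma\sqrt{K/J}$.*

Let the type be a vector $s\in\{-1,1\}^J$ of traits, and let $P_j$ be uniform on $\{s_j=1\}$. These populations are linearly independent. The mechanisms $\lambda(s)=\pm s_j$ give $\mu_j=\pm1$ and identical donor data. So every estimator has worst-case error at least $1$ for the fixed target $j$. Yet $K=2$ for the uniform $Q$, and the risk for a random target vanishes as $J$ grows.

**(2) Medians.** Suppose an individual of type $s$ has outcome exactly $\lambda(s)$, and $\mu_j$ is the median of $\lambda$ under $P_j$. Define the two risks as before.

**Proposition 5.** *For each integer $m\ge9$ there are $J=m^2+\binom m3$ populations for which, with medians, $R_{\rm lin}\ge1/8$ and $R^*\le3\sigma^2/(m-1)$.*

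The price for medians can therefore be infinite without noise. At a fixed noise level it can grow at least as fast as $J^{1/3}$.

## 6 Discussion & Future Work

In the fine-grained model with a bounded mechanism, Gaussian noise and a random target, aggregation makes weighted sums nearly optimal for all populations. For balanced designs we found the exact order of the worst possible loss.

The results have limits. They concern average error over targets, and Theorem 3 also averages over dates. They need signed weights and do not cover the simplex constraint of [ADH10]. The lower bound on $R^*$ uses Gaussian noise, and we have not proved it for binomial sampling. Theorem 3 is informative only when $T$ is much larger than $J$. Our constants are too large to be numerically useful for fifty states.

The main open problem is a comparable instance-by-instance guarantee in short panels with unknown populations.

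## Appendix A. Proof for Theorem 1

The inequality $R^*\le R_{\rm lin}$ is immediate. Below, $\zeta$ is a standard normal variable, and $g,g_1,\xi$ are independent standard Gaussian vectors. Scalar functions act on vectors coordinatewise.

### A.1 Preliminaries

Both risks depend on the populations only through the symmetric convex set

$$
Z=\Big\{\big(\textstyle\int\lambda\,dP_j\big)_{j\le J}:|\lambda|\le1\Big\}.
$$

Write them as $R^*(Z;\sigma)$ and $R_{\rm lin}(Z;\sigma)$, where $\sigma=(\sigma_j)_j$. Both increase with $Z$. The risk $R^*$ also increases with the noise, because an estimator can add noise to its inputs and average over it. Rescaling gives, for $M\ge1$ and $0\le c\le M$,

$$
R^*(MZ;c\sigma)\le M^2R^*(Z;\sigma),\qquad R_{\rm lin}(MZ;\sigma)\le M^2R_{\rm lin}(Z;\sigma). \tag{2}
$$

**Reduction to finitely many types.** Let $Q=J^{-1}\sum_jP_j$ and $F=(dP_j/dQ)_j$, which is bounded. The support function of $Z$ is $h_Z(\theta)=\int|\theta^\top F|\,dQ$. On the span of $Z$ it is at least $c|\theta|$ for some $c>0$.

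Partition the types into finitely many cells on which $F$ varies by at most $\eta<c$. Let $Z_\eta\subseteq Z$ come from the mechanisms that are constant on cells. On each cell, either $\theta^\top F$ has one sign or $|\theta^\top F|\le\eta|\theta|$. Hence $h_{Z_\eta}(\theta)\ge h_Z(\theta)-\eta|\theta|$, and $Z\subseteq(1-\eta/c)^{-1}Z_\eta$.

Merging types does not increase $B$. By (2), the theorem for $Z_\eta$ implies the theorem for $Z$ as $\eta\to0$.

**Gaussian priors.** Now let $P$ be the matrix with entries $P_j(s)$ and columns $p_s$. Then $Z$ is the image of a cube under $P$. Define the compact convex set

$$
\mathcal C=\{P\Gamma P^\top:\Gamma\succeq0,\ \Gamma_{ss}\le1\text{ for all }s\}.
$$

We use three facts.

* **(F1)** If a random vector $\ell$ has $\mathbb E\ell_s^2\le\eta$ for all $s$, then $\mathbb E(P\ell)(P\ell)^\top\in\eta\,\mathcal C$.
* **(F2)** Raising the diagonal of $\Gamma$ to $1$ increases $P\Gamma P^\top$. So an increasing function that attains its maximum on $\mathcal C$ does so at some $PUU^\top P^\top$, where $U$ has unit rows.
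* **(F3)** If $U$ has unit rows and $\chi$ is odd and bounded, then $\operatorname{Cov}(P\chi(Ug))\succeq(\mathbb E\zeta\chi(\zeta))^2PUU^\top P^\top$. Indeed, $\chi(Ug)-(\mathbb E\zeta\chi(\zeta))Ug$ is uncorrelated with $g$.

For $\Sigma\succeq0$ and diagonal $D\succeq0$, put

$$
v_j(\Sigma,D)=\min_{\beta:\ \beta_j=0}\ (e_j-\beta)^\top\Sigma(e_j-\beta)+\beta^\top D\beta .
$$

This is $\operatorname{Var}(x_j\mid y_{-j})$ when $x\sim N(0,\Sigma)$ and $y$ is $x$ plus independent $N(0,D)$ noise. It is increasing and homogeneous of degree one in the pair $(\Sigma,D)$. For $D\succ0$, the Schur complement formula gives

$$
v_j(\Sigma,D)+D_{jj}=1/[(\Sigma+D)^{-1}]_{jj}. \tag{3}
$$

Take $D=\operatorname{diag}(\sigma_j^2)$. Since $\theta^\top P\Gamma P^\top\theta\le\|P^\top\theta\|_1^2$, we have $v_j(\Sigma,D)\le b_j$ on $\mathcal C$. Let

$$
V=\max_{\Sigma\in\mathcal C}\sum_ja_jv_j(\Sigma,D).
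$$

The objective is a minimum of affine functions, so the maximum is attained. Fix a maximizer $\Sigma_1=PU_1U_1^\top P^\top$ as in (F2).

**Lemma 1.** $R_{\rm lin}\le V\le\frac\pi2R_{\rm lin}$.

*Proof.* Let $\beta_j$ be the weight vector for target $j$. The function

$$
\sum_ja_j\big[(e_j-\beta_j)^\top\Sigma(e_j-\beta_j)+\beta_j^\top D\beta_j\big]
$$

is convex in the weights and affine in $\Sigma$. By the minimax theorem, $V$ is the infimum over weights of its maximum over $\mathcal C$. At $\Sigma=\mu\mu^\top$ with $\mu\in Z$, it is the risk at $\mu$, and $\mu\mu^\top\in\mathcal C$. Thus $R_{\rm lin}\le V$.

For the reverse bound we use the rounding of [Nes98]. Draw the mechanism $\lambda=\operatorname{sign}(U_1g)$. By (F3), $\operatorname{Cov}(P\lambda)\succeq\frac2\pi\Sigma_1$. So all weights have average risk at least $\frac2\pi V$. ∎

**Clipping.** For $L\ge2$, let $\delta=e^{-L^2/2}$. Let $\phi$ be the odd function with $\phi'(z)=e^{-(|z|-L)_+}$, and put $\psi(z)=z-\phi(z)$. Then $|\phi(z)|\le\min\{|z|,L+1\}$ and $|\psi(z)|\le(|z|-L)_+$.

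Integrating the tail bound $\mathbb P(|\zeta|>L+r)\le\delta e^{-Lr}$ gives the first two inequalities in

$$
-\mathbb E\log\phi'(\zeta)\le\delta,\qquad \mathbb E\psi(\zeta)^2\le\delta,\qquad(\mathbb E\zeta\phi(\zeta))^2\ge\tfrac12. \tag{4}
$$

The third follows from $\mathbb E\zeta\phi(\zeta)=\mathbb E\phi'(\zeta)\ge\mathbb P(|\zeta|\le2)$.

### A.2 The bound in terms of $J$

Let $\Sigma_*=PU_*U_*^\top P^\top$ maximize over $\mathcal C$ the determinant on the range of $P$. Let $\Sigma_*^+$ be its pseudoinverse. First-order optimality gives $\operatorname{tr}(\Sigma_*^+\Sigma)\le J$ on $\mathcal C$. If $z$ is in the range of $P$ and $z^\top\Sigma_*^+z\le1$, then $z=PU_*w$ with $|w|\le1$, so $z\in Z$.

Choose $\delta=1/(10J)$, and write

$$
x=PU_1g=P\phi(U_1g)+z,\qquad z=P\psi(U_1g).
$$

By (F1) and (4), $\mathbb Ez^\top\Sigma_*^+z\le\delta J=0.1$. By Markov's inequality, $x\in(L+2)Z$ with probability at least $0.9$.

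Use $x$ as the vector of means. Given $y_{-j}$, the variable $x_j$ is normal with variance $v_j=v_j(\Sigma_1,D)$. So any estimator satisfies $|f_j-x_j|\ge\sqrt{v_j}/2$ with probability at least $\mathbb P(|\zeta|\ge\frac12)>0.6$. Therefore

$$
\mathbb E\big[(f_j-x_j)^2\,\mathbf 1\{x\in(L+2)Z\}\big]\ge v_j/8 .
$$

Summing with weights $a_j$ gives $R^*((L+2)Z;\sigma)\ge V/8$. By (2),

$$
V\le8(L+2)^2R^*\le64\log(10J)\,R^*. \tag{5}
$$

### A.3 A bounded prior with nearly Gaussian data

Now suppose that all $\sigma_j>0$. Divide row $j$ of $P$ by $\sigma_j$, and replace $a_j$ by $\omega_j=a_j\sigma_j^2$. This leaves $V$ and $R^*$ unchanged and makes $D=I$. In these coordinates, $v_j(\Sigma,I)\le B$ on $\mathcal C$.

Let $\Sigma_0$ maximize $\log\det(I+\Sigma)$ over $\mathcal C$. By (F2), take $\Sigma_0=HH^\top$ with $H=PU$, where $U$ has unit rows $u_s$. Set

$$
\Theta=(I+\Sigma_0)^{-1},\qquad k=\operatorname{tr}(\Theta\Sigma_0).
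$$

First-order optimality gives

$$
\operatorname{tr}(\Theta\Sigma)\le k\quad\text{for all }\Sigma\in\mathcal C. \tag{6}
$$

By (3), $1-\Theta_{jj}\le v_j(\Sigma_0,I)$. Hence

$$
k=\sum_j(1-\Theta_{jj})\le V/\min_j\omega_j. \tag{7}
$$

Write $h$ for differential entropy. Let $\Delta(y)$ be the relative entropy of the law of $y$ from the Gaussian law with the same mean and covariance.

**Lemma 2.** *For $L\ge2$, the centered random vector $x=P\phi(Ug)+P\phi(U_1g_1)$ satisfies*

$$
x\in2(L+1)Z,\qquad\operatorname{Cov}(x)\succeq\Sigma_1/2,\qquad\Delta(x+\xi)\le2\delta k .
$$

*Proof.* The first claim follows from $|\phi|\le L+1$. The second follows from independence, (F3) and (4). We prove the third in four steps.

*Step 1: the maximizer is aligned with the types.* Let $U'$ have the same shape as $U$, with rows $u_s'$ in the unit ball. By Cauchy–Schwarz and (6),

$$
\sum_s\langle H^\top\Theta p_s,u_s'\rangle=\operatorname{tr}(H^\top\Theta PU')\le k,
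$$

with equality at $U'=U$. So each $u_s$ maximizes its own term. Hence there are $w_s\ge0$ with

$$
H^\top\Theta p_s=w_su_s,\qquad\sum_sw_s=k,\qquad\sum_sw_su_su_s^\top=H^\top\Theta H\prec I. \tag{8}
$$

*Step 2: clipping loses little entropy.* Let $x_0=P\phi(Ug)$ and $y=Hg+\xi\sim N(0,I+\Sigma_0)$. The residual $\eta=g-H^\top\Theta y$ is uncorrelated with $y$, and so is independent of it. We have $x_0+\xi=T_\eta(y)$, where

$$
T_\eta(y)=y-\sum_sp_s\,\psi\big(u_s^\top(H^\top\Theta y+\eta)\big).
$$

Fix $\eta$ and view $g=H^\top\Theta y+\eta$ as a function of $y$. By (8),

$$
H^\top\Theta\,T_\eta(y)+\eta=g-\sum_sw_su_s\psi(u_s^\top g).
$$

The right side is the gradient of a function of $g$ with Hessian

$$
G=I-\sum_sw_s\psi'(u_s^\top g)\,u_su_s^\top\succeq I-H^\top\Theta H\succ0 .
$$

That function is strictly convex, so $T_\eta(y)$ determines $g$. It then determines $y=T_\eta(y)+P\psi(Ug)$. Thus $T_\eta$ is injective. By (8) and the identity $\det(I-AA')=\det(I-A'A)$, its Jacobian determinant is $\det G$.

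For a unit vector $e$, the numbers $c_s=w_s\langle u_s,e\rangle^2$ sum to less than $1$. The weighted AM–GM inequality gives

$$
e^\top Ge=\Big(1-\sum_sc_s\Big)+\sum_sc_s\phi'(u_s^\top g)\ \ge\ \prod_s\phi'(u_s^\top g)^{c_s}.
$$

Multiplying over an orthonormal eigenbasis of $G$ yields $\det G\ge\prod_s\phi'(u_s^\top g)^{w_s}$. Conditioning reduces entropy. By a change of variables, (4) and (8),

$$
h(x_0+\xi)\ge h(x_0+\xi\mid\eta)=h(y)+\mathbb E\log\det G\ge h(y)-\delta k .
$$

*Step 3: relative entropy.* By (F1), $\operatorname{Cov}(x_0)\in\mathcal C$. Let $\nu=N(0,I+\Sigma_0)$. By Step 2 and (6),

$$
\mathrm{KL}(x_0+\xi\,\|\,\nu)=h(y)-h(x_0+\xi)+\tfrac12\big[\operatorname{tr}(\Theta\operatorname{Cov}x_0)-k\big]\le\delta k .
$$

*Step 4: adding the second mechanism.* Compare $x+\xi$ with the Gaussian vector $PU_1g_1+y$, conditionally on $g_1$. Put $z=P\psi(U_1g_1)$. Since $x_0+\xi$ is centered, the conditional relative entropy is

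$$
\mathrm{KL}(x_0+\xi-z\,\|\,\nu)=\mathrm{KL}(x_0+\xi\,\|\,\nu)+\tfrac12z^\top\Theta z .
$$

By (F1), (4) and (6), $\mathbb Ez^\top\Theta z\le\delta k$. Joint convexity of relative entropy gives

$$
\mathrm{KL}\big(x+\xi\,\|\,N(0,I+\Sigma_0+\Sigma_1)\big)\le2\delta k .
$$

Among Gaussian laws, the one with matching moments minimizes this quantity. ∎

### A.4 The dimension-free bound

Take $x$ from Lemma 2, and let $\hat\Sigma=\operatorname{Cov}(x)$. For $\rho>0$, let $q_\rho$ be the density of $x+\sqrt\rho\,\xi$. Define

$$
\mathcal I_j(\rho)=\int(\partial_j\log q_\rho)^2q_\rho,\qquad\gamma_j(\rho)=\mathcal I_j(\rho)-[(\hat\Sigma+\rho I)^{-1}]_{jj}.
$$

The matrix Cramér–Rao inequality gives $\gamma_j\ge0$. De Bruijn's identity [Sta59] states that $\frac d{d\rho}h(x+\sqrt\rho\,\xi)=\frac12\sum_j\mathcal I_j(\rho)$. Since $\Delta$ is the entropy of the matching Gaussian minus $h$,

$$
\frac d{d\rho}\Delta(x+\sqrt\rho\,\xi)=-\frac12\sum_j\gamma_j(\rho).
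$$

Integrate over $[1,2]$, and use Lemma 2 and $\Delta\ge0$. There is $\rho\in[1,2]$ with

$$
\sum_j\gamma_j(\rho)\le4\delta k. \tag{9}
$$

Fix this $\rho$, and let $y=x+\sqrt\rho\,\xi$. Let $f_j(y_{-j})$ be any square-integrable estimator. Integration by parts in $y_j$ gives $\mathbb E[(y_j-f_j)(-\partial_j\log q_\rho(y))]=1$. By Cauchy–Schwarz,

$$
\mathbb E(x_j-f_j)^2+\rho=\mathbb E(y_j-f_j)^2\ge1/\mathcal I_j(\rho).
$$

Write $v_j=v_j(\Sigma_1,I)\le B$. Since $\hat\Sigma\succeq\Sigma_1/2$, we have $v_j(\hat\Sigma,\rho I)\ge v_j/2$. By (3),

$$
\mathcal I_j(\rho)\le(\rho+v_j/2)^{-1}+\gamma_j .
$$

The inequality $(A^{-1}+\gamma)^{-1}\ge A-\gamma A^2$ now gives

$$
\mathbb E(x_j-f_j)^2\ge v_j/2-4(1+B)^2\gamma_j .
$$

Sum with weights $\omega_j$, and apply (9) and (7):

$$
\sum_j\omega_j\,\mathbb E(x_j-f_j)^2\ge V\Big(\tfrac12-16\kappa(1+B)^2\delta\Big).
$$

Choose $\delta=1/(64\kappa(1+B)^2)$, so that $L\ge2$ and the right side is $V/4$. The prior lies in $3LZ$, and the noise has standard deviation $\sqrt\rho\le3L$. By (2),

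$$
V\le36L^2R^*=72\log\big(64\kappa(1+B)^2\big)R^* .
$$

Together with (5) and Lemma 1, this proves Theorem 1. ∎

## Appendix B. Proof for Theorem 2

The construction uses the classical fact that a Euclidean subspace of $\ell_\infty$ has no projection of small norm. The proof below is self-contained.

Let $m=9^d$. Since $4d^2m^3\le e^{8d}\le n$, we have $J\ge3dm$ and $4d^2m^3\sigma^2\le1$.

Let $\mathcal U$ be a $\frac14$-net of the nonnegative unit vectors in $\mathbb R^d$, consisting of such vectors. The usual volume bound allows $|\mathcal U|\le m$. The positive or the negative part of any $z\in\mathbb R^d$ has norm at least $|z|/\sqrt2$. Therefore

$$
\max_{u\in\mathcal U}|u^\top z|\ge|z|/3. \tag{10}
$$

**The populations.** A *module* has the types $(l,i)\in[d]\times[m]$ and one further type for each $u\in\mathcal U$. It has two kinds of groups.

* For each $(l,i)$, one *pure* group consists of that type alone.
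* For each $u$, two identical *mixed* groups put mass $1/M_u$ on type $u$ and mass $u_l/M_u$ on each type $(l,i)$. Here $M_u=1+m\sum_lu_l\le2dm$.

A module has $J_0\le3dm$ groups. Use $\lfloor J/J_0\rfloor$ modules on disjoint sets of types. Let any remaining groups be copies of one mixed group. At least $J/6$ of the groups are pure.

**Linear estimators fail.** In each module independently, draw a centered Gaussian vector $\ell$ as follows. The blocks $(\ell_{li})_{i\le m}$ are independent, with precision matrix $I+\mathbf1\mathbf1^\top$. Put $z_l=\sum_i\ell_{li}$ and $\ell_u=-u^\top z$.

Each $\ell_{li}$ has variance at most $1$. The $z_l$ are independent with variance $m/(m+1)$, so each $\ell_u$ also has variance at most $1$. Hence $\Sigma=\operatorname{Cov}(P\ell)\in\mathcal C$.

The coordinates of $P\ell$ at mixed groups vanish identically. The coordinates at pure groups have a precision matrix with diagonal $2$. Thus $v_j(\Sigma,D)\ge v_j(\Sigma,0)=1/2$ for each pure group, and $V\ge1/12$. By Lemma 1, $R_{\rm lin}\ge1/(6\pi)>1/19$.

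**A nonlinear estimator succeeds.** Estimate a mixed group by one of its copies, with error $\sigma^2\le1/d$.

For the pure groups, fix a mechanism and a module, and now let $z_l=\sum_i\lambda(l,i)$. The first mixed group for $u$ provides

$$
r_u=M_uy_u=u^\top z+\lambda(u)+M_u\epsilon_u .
$$

Let $\hat z$ be the minimizer of $\max_u|r_u-u^\top\hat z|$ of least norm. By (10) and the triangle inequality,

$$
|\hat z-z|\le6\max_u|r_u-u^\top z|\le6\big(1+2dm\max_u|\epsilon_u|\big).
$$

Hence $\mathbb E|\hat z-z|^2\le72(1+4d^2m^3\sigma^2)\le144$.

Estimate the pure group $(l,i)$ by $\hat z_l-\sum_{i'\ne i}y_{li'}$, which uses only its donors. The mean squared error is $\mathbb E(\hat z_l-z_l)^2+(m-1)\sigma^2$. Its average over the pure groups of the module is at most $144/d+m\sigma^2\le145/d$. Thus $R^*\le145/d$.

**The supremum.** Theorem 1 with $\kappa=1$ and $B\le\sigma^{-2}$ bounds the price by a constant times $\log(2+n)$. For $n\ge e^8$, the construction gives a matching lower bound, and it has $R^*>0$ by Theorem 1. For $n<e^8$, take point masses on distinct types, for which $R_{\rm lin}=R^*=1$. ∎

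## Appendix C. Proof for Theorem 3

Fix $j$. Write $z_t=y_{-j,t}$ and

$$
A_t=I+\sum_{r\le t}z_rz_r^\top,\qquad c_t=\sum_{r\le t}y_{jr}z_r,\qquad\ell_t=z_t^\top A_t^{-1}z_t .
$$

Then $\hat\mu_{jt}=z_t^\top A_t^{-1}c_{t-1}$. The Sherman–Morrison formula gives $A_{t-1}^{-1}-A_t^{-1}\succeq A_t^{-1}z_tz_t^\top A_t^{-1}$. Hence

$$
c_t^\top A_t^{-1}c_t-c_{t-1}^\top A_{t-1}^{-1}c_{t-1}\le-\hat\mu_{jt}^2+2y_{jt}\hat\mu_{jt}+y_{jt}^2\ell_t .
$$

The minimum over $\beta$ of $\sum_t(\beta^\top z_t-y_{jt})^2+|\beta|^2$ is $\sum_ty_{jt}^2-c_T^\top A_T^{-1}c_T$. Summing over $t$ therefore gives, for every $\beta$,

$$
\sum_t(\hat\mu_{jt}-y_{jt})^2\le\sum_t(\beta^\top z_t-y_{jt})^2+|\beta|^2+\sum_ty_{jt}^2\ell_t .
$$

Take expectations. The noise $\epsilon_{jt}$ is independent of $(\hat\mu_{jt},z_t,\ell_t)$, so its variance cancels from the two squared errors. Also $\mathbb E[y_{jt}^2\ell_t]\le2\mathbb E\ell_t$.

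Since $1-\ell_t=\det A_{t-1}/\det A_t$, we have $\sum_t\ell_t\le\log\det A_T$. Hadamard's and Jensen's inequalities give $\mathbb E\log\det A_T\le J\log(1+2T)$. Thus

$$
\sum_t\mathbb E(\hat\mu_{jt}-\mu_{jt})^2\le\sum_t\mathbb E(\beta^\top z_t-\mu_{jt})^2+|\beta|^2+2J\log(1+2T).
$$

Divide by $T$ and average over $j$ with weights $a_j$. The term $|\beta|^2/T$ is the cost of adding $1/T$ to each noise variance. Taking the infimum over weights proves the bound.

For fixed weights, this extra cost tends to zero as $T\to\infty$. It is at most the original variance term when $1/T\le\min_j\sigma_j^2$. This proves the last two claims. ∎

## Appendix D. Proofs for the Examples

**Proposition 4.** Define $\Phi:L^2(Q)\to\mathbb R^J$ by $(\Phi\lambda)_j=\int\lambda\,dP_j$. The matrix $G=\Phi\Phi^*$ has diagonal at most $K$. For $c\ge K$, let $\Theta=(I+G/c)^{-1}$. Then $\Theta_{jj}\ge(1+G_{jj}/c)^{-1}\ge\frac12$.

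Use the weights $\beta_{jk}=-\Theta_{jk}/\Theta_{jj}$. The bias for target $j$ is $-(\Theta\mu)_j/\Theta_{jj}$. The eigenvalues of $\Theta G\Theta$ are at most $c/4$, so the squared biases sum to at most $4|\Theta\Phi\lambda|^2\le c$. Moreover,

$$
\sum_{j\ne k}\beta_{jk}^2\le4\|I-\Theta\|_F^2\le4\operatorname{tr}(G)/c\le4JK/c .
$$

Hence $R_{\rm lin}\le c/J+4\sigma^2K/c$. Take $c=K+2\sigma\sqrt{JK}$. ∎

**Proposition 5.** Take $m$ types. For each type, form $m$ pure groups. For each set of three types, form one group that is uniform on that set. Since $m\ge9$, at least half of the groups are triples.

Estimate each $\lambda(s)$ by averaging its pure donor groups, with variance at most $\sigma^2/(m-1)$. Report the corresponding value or median. A median moves by at most the largest change in its arguments, so $R^*\le3\sigma^2/(m-1)$.

For the lower bound, draw $\lambda$ uniformly from $\{-1,1\}^m$. The median of a triple $\{p,q,r\}$ is

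$$
\tfrac12\big(\lambda_p+\lambda_q+\lambda_r-\lambda_p\lambda_q\lambda_r\big).
$$

The product $\lambda_p\lambda_q\lambda_r$ is uncorrelated with the linear terms and with the observed outcome of every other group. So every linear estimator has mean squared error at least $1/4$ on each triple, and $R_{\rm lin}\ge1/8$. ∎
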